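\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ass}{Assumption}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{LM}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Number of Integer Matrices Excluded from the Semi-linear Termination Analysis of Affine Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
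\maketitle

\begin{abstract}
Rebiha, Moura and Matringe showed that the \emph{asymptotically non-terminating} ($ANT$) inputs of an affine loop form a semi-linear set when the update matrix satisfies a spectral assumption. The assumption fails only on a null set of real matrices. But the integer matrices are themselves a null set, and we ask how many of them are excluded. Fix $n\geq 3$ and let $H\to\infty$. We prove that the number of $n\times n$ integer matrices with entries in $[-H,H]$ which violate the assumption has exact order
$$H^{n^2-3n+5}(\log H)^{\min(2,n-2)}.$$
The number of those which occur in some loop whose $ANT$ set is not semi-linear has the same order. For $n\geq4$ this is smaller, by a factor $H^{n-3+o(1)}$, than the number of non-diagonalizable matrices. Our main tool is of independent interest: a similarity class $\cO$ contains $O_n(H^{\frac12\dim\cO}(\log H)^{4^n})$ integer matrices with entries in $[-H,H]$, uniformly in $\cO$. It implies the uniform bound for matrices with a given characteristic polynomial conjectured by Habegger, Ostafe and Shparlinski.
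\end{abstract}

\section{Introduction}

A program \emph{terminates} if it halts on every input. When it does not, one would still like a simple description of a large set of inputs on which it halts. This is the \emph{conditional termination problem}. We consider it for the loops
$$\texttt{while (Fx > b) \{x := Ax+c\}},$$
where the matrices $A$, $F$ and the vectors $b$, $c$ have integer entries.

Tiwari \cite{Tiwari} decided termination of such loops over the reals, and Braverman \cite{Braverman} over the rationals. Two partial answers over the integers appeared in 2014. Ouaknine, Sousa Pinto and Worrell \cite{OPW} assumed that $A$ is diagonalizable. Rebiha, Moura and Matringe \cite{RMM} imposed a condition on eigenvalues of equal modulus, called $(\cG)$ for homogeneous loops and $(\cA)$ for affine loops. Hosseini, Ouaknine and Worrell \cite{HOW} later proved decidability with no assumption. The conditions of \cite{RMM} give more than decidability, however. They ensure that the set of \emph{asymptotically non-terminating} inputs, or $ANT$ set, is semi-linear. Its complement is then a semi-linear precondition for termination.

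The two conditions are justified in \cite[Theorem 6.1]{RMM} by the fact that Lebesgue almost every \emph{real} matrix satisfies them. This does not tell us how many \emph{integer} programs are left out. Nor does it compare the two assumptions of 2014, since almost every real matrix is also diagonalizable. So we ask:
\begin{quote}
\emph{How many $n\times n$ integer matrices with entries in $[-H,H]$ violate $(\cG)$ or $(\cA)$, and for how many does semi-linearity really fail?}
\end{quote}

The exceptional real matrices lie on hypersurfaces, which might suggest a proportion of about $1/H$. The true proportion is about $1/H^{3n-5}$. To prove this we must count matrices with a given characteristic polynomial, uniformly in the polynomial. Eskin, Mozes and Shah \cite{EMS} found the order $H^{n(n-1)/2}$ for a fixed irreducible polynomial. The uniform bound $H^{n(n-1)/2+o(1)}$ is conjectured in \cite{HOS}, where the uniform bounds obtained have exponent $n^2-O(n)$.

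Our results are the following. In all of them $n$ is fixed, $H$ is large, and the implied constants depend only on $n$.
\begin{description}
\item[\it On the exceptional programs\rm:]\mbox{}
\begin{itemize}
\item For $n\geq3$, the number of matrices violating $(\cG)$ and the number violating $(\cA)$ both have exact order $H^{n^2-3n+5}(\log H)^{\min(2,n-2)}$. So does the number of matrices occurring in some program whose $ANT$ set is not semi-linear. See Theorem \ref{main}.
\item For $n=3$ and for $n\geq5$, almost all matrices violating $(\cA)$ have a factor $(X-m)(X^2-tX+m^2)$, with $m,t\in\Z$, in their characteristic polynomial.
\end{itemize}
\item[\it On the comparison with diagonalizability\rm:]\mbox{}
\begin{itemize}
\item Up to powers of $\log H$, there are $H^{n^2-2n+2}$ non-diagonalizable matrices for $n\geq 2$. For $n\geq4$, and again up to powers of $\log H$, the number of them which also violate $(\cA)$ is $H^{n^2-4n+8}$. See Corollary \ref{compare}.
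\end{itemize}
\item[\it On integer matrices in a similarity class\rm:]\mbox{}
\begin{itemize}
\item Every similarity class $\cO$ contains $O(H^{\frac12\dim\cO}(\log H)^{4^n})$ of our matrices. In particular, the conjecture of \cite{HOS} holds, including for polynomials with repeated roots. See Theorem \ref{class} and Corollary \ref{uniform}.
\end{itemize}
\end{description}

The next program shows the typical exception.

\begin{ex}\label{motivation}\emph{(Motivating Example)} Consider the loop
\begin{center}
\verb|while (x+y>0) { (x,y,z) := (5x, 3y-4z, 4y+3z) }|
\end{center}
Its characteristic polynomial is $(X-5)(X^2-6X+25)$. After $k$ steps the guard has the value $5^kx+\mathrm{Re}((3+4i)^k(y+iz))$. Since $(3+4i)/5$ is not a root of unity, the $ANT$ set is
$$\{(x,y,z)\ :\ x>0,\ x^2\geq y^2+z^2\}.$$
This is a circular cone, and it is not semi-linear.
\end{ex}

Section \ref{prelim} collects background and defines the quantities to be estimated. Section \ref{flags} gives the averaging inequality behind our upper bounds. Section \ref{similarity} applies it to a single similarity class. Section \ref{polys} classifies the exceptional characteristic polynomials, and Section \ref{violating} proves the main theorem. Related work is discussed in Section \ref{discussion}, and Section \ref{conclusion} concludes.

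\section{Preliminaries}\label{prelim}

Throughout, $H\geq2$. The letter $C$ denotes a positive constant which may change from line to line. It depends only on $n$, as do the constants implied by $O$, $\ll$, $\gg$ and $\asymp$, unless we say otherwise.

\subsection{Linear Algebra and Lattices}

We write $\cM_n(H)$ for the set of $n\times n$ integer matrices with entries in $[-H,H]$, and $\chi_A$ for the characteristic polynomial of $A$. The operator norm of $A\in\cM_n(H)$ satisfies $\|A\|\leq nH$. Put
$$T(k)=k(k+1)/2,\qquad\text{so that}\qquad T(j)+T(k)\leq T(j+k).$$
For $k\leq n$ there are $O(H^{T(k)})$ monic integer polynomials of degree $k$ with all roots $O(H)$, because the $i$-th coefficient is $O(H^i)$.

We use the rational canonical form in the following shape.

\begin{thm}\label{frobenius}
The similarity class $\cO$ of a rational matrix $A$, over $\Q$ or over $\C$, is determined by its invariant factors $\psi_1,\dots,\psi_r$. These are monic, $\psi_{s+1}$ divides $\psi_s$, their product is $\chi_A$, and $\psi_1$ is the minimal polynomial. If $n_s=\deg\psi_s$, then
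$$\dim\cO=n^2-\sum_{s=1}^r(2s-1)n_s.$$
If $v\in\Q^n$ has annihilator $\psi_1$, then the map induced by $A$ on $\Q^n/\Q[A]v$ has invariant factors $\psi_2,\dots,\psi_r$.
\end{thm}

A sublattice $\Lambda\subset\Z^n$ is \emph{primitive} if $\Z^n/\Lambda$ is torsion free. In that case $\Lambda^\perp\cap\Z^n$ has the same covolume as $\Lambda$. By Korkine--Zolotarev reduction, every Euclidean lattice has a basis whose Gram--Schmidt lengths satisfy $\alpha_i\leq2\alpha_{i+1}$. By Minkowski's second theorem, it also has a basis whose lengths are comparable to the successive minima and have product comparable to the covolume. This gives the following fact.

\begin{fact}\label{box}
Let $L$ be a lattice of rank $k\leq n^2$ and covolume $\Delta$, with successive minima $O(H^{1/2})$. For large $H$, every translate of $L$ in $L\otimes\R$ contains, within distance $H/2$ of the origin, a box
$$\{x_0+m_1v_1+\dots+m_kv_k\ :\ m_i\in\Z,\ 0\leq m_i<M_i\},$$
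where $(v_i)$ is a basis of $L$, each $M_i\gg H^{1/2}$, and $\prod M_i\gg H^k/\Delta$.
\end{fact}

Indeed, take the second basis above, a point $x_0$ of length $O(H^{1/2})$, and $M_i=\lfloor H/(4k|v_i|)\rfloor$.

Fix a large constant $C_0$. A lattice $\Lambda$ of rank $2$ or $3$ will be called \emph{round} if there is an isomorphism $\Z^k\to\Lambda$ of condition number at most $C_0$. We need one consequence of Schmidt's theorem on the equidistribution of the shapes of sublattices.

\begin{thm}[\cite{Schmidt}]\label{schmidt}
Let $k\in\{2,3\}$ and $n>k$. For large $Y$ there are $\gg Y^n$ round primitive sublattices of $\Z^n$ of rank $k$ and covolume $\Delta\leq Y$. Hence, by partial summation, the sum of $\Delta^{-n}$ over these sublattices is $\gg\log Y$.
\end{thm}

\subsection{Classification of Loop Matrices}

Let $P(A,F,b,c)$ be the loop displayed in the introduction. For an input $x_0\in\R^n$, put $x_{k+1}=Ax_k+c$.

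\begin{df}
The $ANT$ set of $P(A,F,b,c)$ consists of the $x_0\in\R^n$ such that $Fx_k>b$, in every coordinate, for all large $k$. A subset of $\R^n$ is \emph{semi-linear} if it is a finite union of sets defined by finitely many real affine equations and inequalities.
\end{df}

Let $R(A)$ be the set of nonzero eigenvalues $\lambda$ of $A$ such that $\lambda/|\lambda|$ is a root of unity. It contains all nonzero real eigenvalues. The assumptions of \cite{RMM} are the following.

\begin{ass}[$\cG$]
No eigenvalue outside $R(A)$ has the same modulus as an eigenvalue in $R(A)$.
\end{ass}

\begin{ass}[$\cA$]
Assumption $(\cG)$ holds, and no eigenvalue outside $R(A)$ has modulus $1$.
\end{ass}

\begin{thm}[{\cite[Sections 4 and 5]{RMM}}]\label{rmm}
If $A$ satisfies $(\cA)$, then the $ANT$ set of every program $P(A,F,b,c)$ is semi-linear.
\end{thm}

\begin{df}
We count three classes of matrices $A\in\cM_n(H)$:
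\begin{itemize}
\item $E_\cG(n,H)$ is the number which violate $(\cG)$;
\item $E_\cA(n,H)$ is the number which violate $(\cA)$;
\item $E_\cL(n,H)$ is the number for which some program $P(A,F,b,c)$ with integer data has an $ANT$ set that is not semi-linear.
\end{itemize}
\end{df}

Clearly $E_\cG\leq E_\cA$, and Theorem \ref{rmm} gives $E_\cL\leq E_\cA$. Whether $(\cA)$ holds depends only on $\chi_A$. We call a monic integer polynomial \emph{exceptional} if it is the characteristic polynomial of a matrix violating $(\cA)$.

There is no exceptional polynomial of degree at most $2$. A violation of $(\cG)$ needs three distinct roots, and a quadratic algebraic integer of modulus $1$ is a root of unity.

\section{Averaging over Flags}\label{flags}

A matrix is easier to count in a basis which makes it nearly triangular. Such a basis may be very skew, so that counting lattice points in it directly is inaccurate. We avoid this by averaging over lattices close to $\Z^n$.

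A \emph{flag} $V$ is a chain $0=V_0\subset V_1\subset\dots\subset V_n=\Q^n$ with $\dim V_i=i$. For each flag, fix $\gamma_V\in GL_n(\Z)$ whose first $i$ columns span $V_i$ for all $i$, and put
$$A_V=\gamma_V^{-1}A\gamma_V.$$
Let $\alpha(V)=(\alpha_1,\dots,\alpha_n)$ be the Gram--Schmidt lengths of the columns of $\gamma_V$. The product $\alpha_1\cdots\alpha_i$ is the covolume of $V_i\cap\Z^n$. It is at least $1$, and equals $1$ for $i=n$.

Let $U$ be the group of real upper triangular unipotent matrices, with Lebesgue measure $du$. The matrices whose entries above the diagonal lie in $[0,1)$ form a fundamental domain for $U/U(\Z)$. For a positive diagonal matrix $a=\mathrm{diag}(a_1,\dots,a_n)$, put
$$\delta(a)=\prod_{i<j}\frac{a_i}{a_j},\qquad da=\prod_i\frac{da_i}{a_i}.$$
Every $g\in GL_n(\R)$ is uniquely $kau$ with $k$ orthogonal and $u\in U$. In these Iwasawa coordinates, $\delta(a)\,dk\,da\,du$ is a Haar measure.

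\begin{LM}\label{unfold}
Let $\cB$ be a set of integer matrices which is stable under conjugation by $U(\Z)$. Let $W(a)\geq0$ be measurable, and let $W_*(\alpha)$ be the infimum of $W(a)$ over $\alpha_i/2\leq a_i\leq2\alpha_i$. Put
$$N(a)=\int_{U/U(\Z)}\#\{B\in\cB\ :\ \|auBu^{-1}a^{-1}\|\leq4nH\}\,du.$$
Then
$$\sum_{A\in\cM_n(H)}\ \sum_{V:\,A_V\in\cB}W_*(\alpha(V))\ \ll\ \int W(a)N(a)\delta(a)\,da.$$
\end{LM}

\begin{proof}
For $g=kau$, set $\Theta(g)=W(a)\,\#\{B\in\cB:\|gBg^{-1}\|\leq4nH\}$. This is a function on $GL_n(\R)/U(\Z)$, and its integral is the right-hand side.

Choose a compact neighborhood $\Omega$ of the identity on which $\|g\|,\|g^{-1}\|\leq2$, and whose translates $\Omega\gamma$, for $\gamma\in GL_n(\Z)$, are disjoint. Distinct flags give distinct cosets $\gamma_VU(\Z)$. So the map $(V,g)\mapsto g\gamma_VU(\Z)$ is injective for $g\in\Omega$, and
$$\sum_V\int_\Omega\Theta(g\gamma_V)\,dg\ \leq\ \int_{GL_n(\R)/U(\Z)}\Theta.$$

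Let $g\in\Omega$. The $i$-th diagonal Iwasawa coordinate of $g\gamma_V$ is the distance from its $i$-th column to the span of the previous ones. It therefore lies in $[\alpha_i/2,2\alpha_i]$. Also, $g\gamma_V$ conjugates $A_V$ to $gAg^{-1}$, which has norm at most $4nH$ when $A\in\cM_n(H)$. Hence
$$\Theta(g\gamma_V)\geq W_*(\alpha(V))\,\#\{A\in\cM_n(H):A_V\in\cB\},$$
and the lemma follows.
\end{proof}

\section{Integer Matrices in a Similarity Class}\label{similarity}

In this section we fix a similarity class $\cO$ which contains an integer matrix, with invariant factors $\psi_1,\dots,\psi_r$ of degrees $n_1,\dots,n_r$. Put
$$i_s=n_1+\dots+n_{s-1}+1,\qquad I=\{i_1,\dots,i_r\},\qquad J=\{1,\dots,n\}\setminus I.$$
For a matrix $B$, let $B^{(i)}$ be the submatrix on the rows and columns $i,\dots,n$.

\begin{df}\label{hess}
Let $\cB$ be the set of integer matrices $B\in\cO$ such that:
\begin{itemize}
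\item[(B1)] $B_{ij}=0$ for $j<i-1$, and for $i\geq 2$ the entry $\beta_i=B_{i,i-1}$ is nonzero exactly when $i\in J$;
\item[(B2)] $\psi_s(B^{(i_s)})=0$ for $s=1,\dots,r$.
\end{itemize}
\end{df}

Conjugation by $U$ preserves both conditions and the numbers $\beta_i$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the class. For $i\in J$, define the monic integer polynomial
$$\Phi_i(X)=\prod_{|S|=n-i+1}\Big(X-\sum_{j\in S}\lambda_j\Big),$$
where $S$ runs over subsets of $\{1,\dots,n\}$. The next lemma shows that each row of $B$ is constrained by the rows below it.

\begin{LM}\label{rows}
Let $B$ be an integer matrix satisfying {\rm(B1)}.
\begin{itemize}
\item[(a)] Given the rows of index greater than $i_s$, at most one choice of row $i_s$ satisfies $\psi_s(B^{(i_s)})=0$.
\item[(b)] If $B\in\cO$ and $i\in J$, then $\Phi_i(\tr B^{(i)})\equiv0\pmod{\beta_i}$.
\end{itemize}
\end{LM}

\begin{proof}
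(a) Put $Z=B^{(i_s)}$ and $d=n_s$, and number the rows and columns of $Z$ from $1$. By induction on $k\leq d-1$, the row vector $e_d^\top Z^k$ vanishes before position $d-k$, is nonzero in that position, and does not depend on the first row of $Z$. It follows that
$$e_d^\top\psi_s(Z)=c\cdot(\text{first row of }Z)+v,$$
where the scalar $c\neq0$ and the vector $v$ depend only on the other rows. So the equation determines the first row of $Z$. The remaining entries of row $i_s$ of $B$ are zero.

(b) Let $B^\top$ act as a derivation on $\bigwedge^{n-i+1}\Z^n$. The characteristic polynomial of this action is $\Phi_i$. Modulo $\beta_i$, the span of $e_i,\dots,e_n$ is stable under $B^\top$. So, modulo $\beta_i$, the derivation multiplies the basis vector $e_i\wedge\dots\wedge e_n$ by $\tr B^{(i)}$. The Cayley--Hamilton theorem gives the claim.
\end{proof}

Such congruences have few solutions on average, whatever the size of the coefficients.

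\begin{LM}\label{roots}
Let $\Phi\in\Z[X]$ be monic of degree $D$, and let $\rho(\beta)$ be its number of roots modulo $\beta$. For $Y\geq2$ we have $\sum_{1\leq\beta\leq Y}\rho(\beta)/\beta\ll(\log Y)^{D^2}$, with a constant depending only on $D$.
\end{LM}

\begin{proof}
If $p^k$ divides $\Phi(x)$, then $x-\theta$ has $p$-adic valuation at least $k/D$ for some root $\theta\in\overline{\Q}_p$ of $\Phi$. So $x$ lies in one of at most $D$ classes modulo $p^{\lceil k/D\rceil}$. Hence
$$\sum_{k\geq1}\frac{\rho(p^k)}{p^k}\leq\sum_{k\geq1}Dp^{-\lceil k/D\rceil}=\frac{D^2}{p-1}.$$
Since $\rho$ is multiplicative, our sum is at most $\prod_{p\leq Y}(1-1/p)^{-D^2}$. We conclude by Mertens' theorem.
\end{proof}

We can now estimate the function $N(a)$ of Lemma \ref{unfold} for the set $\cB$ of Definition \ref{hess}.

\begin{prop}\label{average}
If $H^{-C}\leq a_i\leq H^C$ for all $i$, then
$$N(a)\ll(\log H)^{4^n-n}\prod_{i\in J}\prod_{j\geq i}\frac{Ha_j}{a_i}.$$
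\end{prop}

\begin{proof}
Write $Z=uBu^{-1}$. The norm condition in the definition of $N(a)$ implies
\begin{equation}\label{entries}
|Z_{ij}|\leq4nHa_j/a_i.
\end{equation}
In particular $0<|\beta_i|\leq H^{C}$ for $i\in J$. Fix these integers, let $B$ run over the integer matrices of shape (B1) with this subdiagonal, and let the entries of $u$ above the diagonal run over $[0,1)$.

We sort the variables into levels. Level $i$ consists of the integer vector $\mathbf b_i=(B_{ij})_{j\geq i}$ and, if $i\geq2$, the real vector $\mathbf u_i=(u_{i-1,j})_{j\geq i}$. Both have $k=n-i+1$ coordinates. For an upper bound we keep only the following conditions.
\begin{itemize}
\item For $i=i_s\in I$, we keep the equation $\psi_s(B^{(i)})=0$.
\item For $i\in J$, we keep the congruence of Lemma \ref{rows}(b), and the inequalities (\ref{entries}) for $j\geq i$.
\end{itemize}
For $i\in J$, row $i$ of the identity $Zu=uB$, restricted to the columns $j\geq i$, reads
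\begin{equation}\label{level}
(Z_{ij})_{j\geq i}\;u^{(i)}=\mathbf b_i-\beta_i\mathbf u_i+\sum_{l>i}u_{il}\,(B_{lj})_{j\geq i}.
\end{equation}
So the conditions kept for $i$ involve only the levels $i,\dots,n$. We may therefore sum and integrate over level $1$, then over level $2$, and so on, each time with the higher levels fixed.

A level $i\in I$ contributes at most $1$, by Lemma \ref{rows}(a).

Consider a level $i\in J$. Since $\det u^{(i)}=1$, (\ref{entries}) and (\ref{level}) confine the vector $\mathbf y=\mathbf b_i-\beta_i\mathbf u_i$ to a set of volume $\prod_{j\geq i}(8nHa_j/a_i)$, which depends only on the higher levels. We have $d\mathbf u_i=|\beta_i|^{-k}d\mathbf y$. A given $\mathbf y$ arises from exactly one $\mathbf b_i$ in each residue class modulo $\beta_i$. The congruence allows $\rho_i(|\beta_i|)|\beta_i|^{k-1}$ of these classes, where $\rho_i$ counts the roots of $\Phi_i$. So this level contributes at most
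$$\frac{\rho_i(|\beta_i|)}{|\beta_i|}\prod_{j\geq i}\frac{8nHa_j}{a_i}.$$

Finally we sum over the $\beta_i$ with Lemma \ref{roots}. The exponent of $\log H$ is at most $\sum_{k=1}^{n-1}\binom nk^2\leq4^n-n$.
\end{proof}

The factors $a_j/a_i$ in Proposition \ref{average} cancel those of $\delta(a)$ with $i\in J$. To cancel the others we use the weight
$$w(a)=\prod_{i\in I}\prod_{j>i}\frac{a_j}{a_i}.$$
The next lemma shows that every matrix has enough flags to afford this weight.

\begin{LM}\label{many}
There is a constant $C$ such that, for every $A\in\cO\cap\cM_n(H)$,
$$\sum_Vw(\alpha(V))\gg1,$$
where $V$ runs over the flags with $A_V\in\cB$ and $H^{-C}\leq\alpha_i\leq H^C$ for all $i$.
\end{LM}

\begin{proof}
We build flags in $r$ stages. At stage $s$, put $i=i_s$ and $k=n-i+1$. Suppose that $V_{i-1}$ has been chosen, that it is $A$-stable, and that the quotient has invariant factors $\psi_s,\dots,\psi_r$. Let $L=\Z^n/(\Z^n\cap V_{i-1})$, with the quotient Euclidean norm, and let $\Delta$ be its covolume. The images of the standard basis of $\Z^n$ contain $k$ independent vectors $y_1,\dots,y_k$, each of length at most $1$.

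Call $v\in L$ \emph{good} if its annihilator is $\psi_s$. The other vectors lie in at most $n$ proper subspaces, namely the kernels of $(\psi_s/\pi)(A)$ for the irreducible factors $\pi$ of $\psi_s$. For any $x\in L$, a proper subspace contains at most $k$ of the points
$$x+ty_1+t^2y_2+\dots+t^ky_k,\qquad t=0,1,\dots,n^2.$$
So one of these points is good. By Blichfeldt's pigeonhole argument, the unit ball contains $\gg1/\Delta$ points $x\in L$. Each good vector is obtained from at most $n^2+1$ of them. Hence there are $\gg1/\Delta$ good vectors of length at most a constant $C_1$.

A line whose primitive vector has length $\alpha\leq C_1$ contains at most $2C_1/\alpha\leq2(C_1/\alpha)^k$ of these good vectors. Summing over the lines that they span, we get
\begin{equation}\label{stage}
\sum\Delta/\alpha^k\gg1.
\end{equation}
For each such line $\Q v$, let $V_{i+j}/V_{i-1}$ be the span of $v,Av,\dots,A^jv$, for $0\leq j<n_s$. By Theorem \ref{frobenius} we can go on to the next stage.

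Distinct choices give distinct flags, and each flag so built has $A_V\in\cB$. At stage $s$ we have $\alpha=\alpha_i$ and $\Delta=\alpha_i\cdots\alpha_n$, so that $\Delta/\alpha^k=\prod_{j>i}\alpha_j/\alpha_i$. Applying (\ref{stage}) for $s=r,r-1,\dots,1$ gives $\sum_Vw(\alpha(V))\gg1$.

It remains to bound the $\alpha_i$. For $i\in I$ we have $\alpha_i\leq C_1$. For $i\in J$, the number $\beta_i\alpha_i/\alpha_{i-1}$ is an entry of $A$ in the orthonormal Gram--Schmidt basis, so $\alpha_i\leq nH\alpha_{i-1}$. Thus all $\alpha_i$ are at most a fixed power of $H$. Since their product is $1$, so are their inverses.
\end{proof}

We now obtain the main result of this section.

\begin{thm}\label{class}
For every similarity class $\cO$ of $n\times n$ matrices and every $H\geq2$,
$$\#(\cO\cap\cM_n(H))\ll H^{\frac12\dim\cO}(\log H)^{4^n}.$$
The implied constant depends only on $n$.
\end{thm}

\begin{proof}
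Let $W(a)=w(a)$ if $H^{-C-1}\leq a_i\leq H^{C+1}$ for all $i$, with $C$ as in Lemma \ref{many}, and let $W(a)=0$ otherwise. By that lemma, the left-hand side of Lemma \ref{unfold} is $\gg\#(\cO\cap\cM_n(H))$. On the right-hand side we use Proposition \ref{average} and the identity
$$w(a)\,\delta(a)\prod_{i\in J}\prod_{j\geq i}\frac{a_j}{a_i}=1.$$
The support of $W$ has measure $O((\log H)^n)$. The exponent of $H$ is
$$\sum_{i\in J}(n-i+1)=T(n)-\sum_{s=1}^r(n_s+\dots+n_r)=T(n)-\sum_{s=1}^rsn_s,$$
which equals $\frac12\dim\cO$ by Theorem \ref{frobenius}.
\end{proof}

\begin{cor}\label{uniform}
Uniformly over all monic $\chi\in\Z[X]$ of degree $n$, the number of $A\in\cM_n(H)$ with $\chi_A=\chi$ is $O(H^{n(n-1)/2}(\log H)^{4^n})$.
\end{cor}

\begin{proof}
There are $O(1)$ classes with characteristic polynomial $\chi$, and each has dimension at most $n^2-n$.
\end{proof}

\section{Exceptional Characteristic Polynomials}\label{polys}

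Up to logarithms, Corollary \ref{uniform} reduces our upper bound to counting polynomials. We first show that a violation of $(\cG)$ involves two different irreducible factors. This is a variant of known results on conjugate algebraic numbers \cite{Smyth,Ferguson}.

\begin{LM}\label{conj}
Let $\lambda$ and $\mu$ be nonzero algebraic numbers of equal modulus. If $\zeta=\lambda/|\lambda|$ is a root of unity and $\mu/|\mu|$ is not, then $\lambda$ and $\mu$ are not conjugate over $\Q$.
\end{LM}

\begin{proof}
Suppose that they are. Take a Galois number field containing $\lambda$, $\mu$ and $\zeta$, and any absolute value $|\cdot|_v$ on it. For $\xi\neq 0$ in the field, let $\ell(\xi)$ be the vector $(\log|\sigma\xi|_v)_\sigma$, indexed by the Galois group. The vectors $\ell(\lambda)$, $\ell(\mu)$ and $\ell(\overline\mu)$ are permutations of one another, so they have the same Euclidean norm. The relation $\lambda^2=\zeta^2\mu\overline\mu$ gives $2\ell(\lambda)=\ell(\mu)+\ell(\overline\mu)$. By strict convexity, $\ell(\mu)=\ell(\overline\mu)$. Thus $|\mu/\overline\mu|_v=1$ for every $v$. By Kronecker's theorem, $\mu/\overline\mu=(\mu/|\mu|)^2$ is a root of unity, a contradiction.
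\end{proof}

\begin{df}
A squarefree monic integer polynomial is of \emph{type I} if it has a factor
$$(X-m)(X^2-tX+m^2),$$
and of \emph{type II} if it is equal to
$$(X^2\pm q)(X^2-tX+q).$$
Here $m$, $q$ and $t$ are integers, and the displayed quadratics are irreducible over $\Q$. Type II occurs only in degree $4$.
\end{df}

\begin{prop}\label{types}
Let $n\geq3$. Among the exceptional polynomials of degree $n$ with all roots $O(H)$, all but $O(H^{T(n-3)+1})$ are of type I or II. Their total number is $O(H^{T(n-3)+2})$.
\end{prop}

\begin{proof}
Let $\chi$ be exceptional. It has a non-real root $\mu$ such that $\mu/|\mu|$ is not a root of unity and, with $q=\mu\overline\mu$, one of the following holds. Either $q=1$, or $\chi$ has a root $\lambda=\zeta\sqrt q$ with $\zeta$ a root of unity. In the second case $\zeta$ has bounded degree, so $q$ determines $\lambda$ up to $O(1)$ choices.

Let $g$ be the minimal polynomial of $\mu$ in the first case, and the product of the minimal polynomials of $\lambda$ and $\mu$ in the second. By Lemma \ref{conj}, $g$ divides $\chi$. If $\deg g=d$, the cofactor has $O(H^{T(n-d)})$ values. So a family of $O(H^{T(d-3)+1})$ polynomials $g$ of degree $d$ accounts for $O(H^{T(n-3)+1})$ polynomials $\chi$. We call such a family \emph{negligible}.

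If $\lambda$ has degree at least $3$, then $\mu$ has degree at most $d-3$ and determines $g$ up to $O(1)$ choices. This family is negligible.

In all remaining cases, $K=\Q(q)$ is $\Q$ or a real quadratic field. Put $\tau=\mu+\overline\mu=\mu+q/\mu$ and $j=[K(\tau):K]$. Since $K(\tau)$ is real and $\mu^2-\tau\mu+q=0$, the degree of $\mu$ over $K$ is $2j$, and its norm to $K$ is $q^j$. All conjugates of $\tau$ are $O(H)$. So the $i$-th coefficient of its minimal polynomial over $K$ is an integer of $K$ with conjugates $O(H^i)$. For a given $q$, there are therefore $O(H^{[K:\Q]\,T(j)})$ possibilities for $\tau$, and hence for $\mu$, uniformly in $K$. We distinguish four cases.
\begin{itemize}
\item \emph{$q=1$ and $g$ is the minimal polynomial of $\mu$.} Here $d=2j$, and $j\geq2$ because $\mu$ is not a root of unity. Since $|\tau|<2$, the constant coefficient of the minimal polynomial of $\tau$ is in fact $O(H^{j-1})$. This leaves $O(H^{T(j)-1})$ choices. The family is negligible, because $T(j)-1\leq T(2j-3)+1$.

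\item \emph{$\lambda=m$ is an integer.} Here $d=2j+1$, and there are $O(H^{1+T(j)})$ choices. This is negligible for $j\geq2$, because $T(j)\leq T(2j-2)$. For $j=1$, $g$ is the cubic of type I.

\item \emph{$\lambda$ is quadratic and $q$ is irrational.} Then $\lambda$ is real, $q=\lambda^2$, and the conjugate $q'\neq q$ of $q$ is also positive. So $q^j$ is irrational. The minimal polynomial of $\mu$ over $K$ is therefore not rational, and $\mu$ has degree $4j$ over $\Q$. Thus $d=4j+2$, and there are $O(H^{3+2T(j)})$ choices. This is negligible, because $3+2T(j)\leq T(4j-1)$.

\item \emph{$\lambda$ is quadratic and $q$ is an integer.} Here $d=2j+2$ and $q\ll H^2$, so there are $O(H^{2+T(j)})$ choices. This is negligible for $j\geq2$, because $2+T(j)\leq T(2j-1)$. Let $j=1$. If $\lambda$ has nonzero trace, then it is not real, and the square of its trace is $q(\zeta+\overline\zeta)^2\in\{q,2q,3q\}$. This leaves $O(H)$ values of $q$ and $O(H^2)$ polynomials $g$, which is negligible. If $\lambda$ has trace zero, then $g$ is of type II. This gives $O(H^{3+T(n-4)})$ polynomials $\chi$, and $3+T(n-4)\leq T(n-3)+1$ unless $n=4$.
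\end{itemize}

There are $O(H^2)$ cubics of type I, and so $O(H^{2+T(n-3)})$ polynomials $\chi$ divisible by one of them. If such a $\chi$ is not squarefree, then $n\geq4$. Remove one copy of a repeated irreducible factor from the cofactor. What is left has degree at most $n-4$, and together with the cubic it determines $\chi$ up to $O(1)$ choices. So there are $O(H^{2+T(n-4)})$ such $\chi$, and $2+T(n-4)\leq T(n-3)+1$. This proves the first assertion. The second follows, since there are $O(H^3)$ polynomials of type II.
\end{proof}

\section{Matrices Violating Assumptions ($\cG$) or ($\cA$)}\label{violating}

Corollary \ref{uniform} and Proposition \ref{types} already give an upper bound with the right power of $H$. To find the right power of $\log H$, we count the matrices of types I and II more closely.

\subsection{The upper bound}

Split $\{1,\dots,n\}$ into consecutive blocks of sizes $d_1,\dots,d_r$. Let $\cX$ be a set of tuples $(\chi_1,\dots,\chi_r)$ of pairwise coprime monic integer polynomials of degrees $d_1,\dots,d_r$. Let $D(a)$ be the number of block diagonal integer matrices $B_0$ whose tuple of characteristic polynomials is in $\cX$, and whose entries satisfy
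$$|(B_0)_{ij}|\leq CHa_j/a_i.$$
Let $\delta_0(a)$ be the product of the $a_i/a_j$ over the pairs $i<j$ in a common block. We call a ratio $y_i=a_{i+1}/a_i$ \emph{inner} if $i$ and $i+1$ are in the same block. Both $D(a)$ and $\delta_0(a)$ depend only on the inner ratios.

\begin{prop}\label{blocks}
For a suitable $C$, the number of $A\in\cM_n(H)$ such that $\chi_A=\chi_1\cdots\chi_r$ for some tuple in $\cX$ is
$$\ll H^{\sum_{s<t}d_sd_t}(\log H)^{r-1}\int\delta_0(a)D(a)\prod\frac{dy_i}{y_i},$$
where the integral is over the inner ratios, each in the range $[1/8,H^C]$.
\end{prop}

\begin{proof}
Given such an $A$, the kernel of $(\chi_1\cdots\chi_s)(A)$ is $A$-stable and has dimension $d_1+\dots+d_s$. Its lattice of integer points has covolume at most $H^C$. Refine this chain of kernels to a flag $V$ by taking a Korkine--Zolotarev basis in each successive quotient lattice. Then $\alpha_i\leq2\alpha_{i+1}$ inside each block. Since $\alpha_1\cdots\alpha_i\geq1$, the first $\alpha_i$ of each block is at least $H^{-C}$. After enlarging $C$, the same holds for all $\alpha_i$. As their product is $1$, they are also at most $H^C$.

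We apply Lemma \ref{unfold}. We take for $\cB$ the set of block upper triangular integer matrices whose diagonal blocks have their tuple of characteristic polynomials in $\cX$. We take for $W$ the indicator function of the region where $2^{-n}\leq\prod a_i\leq2^n$, all ratios $y_i$ lie in $[H^{-C},H^C]$, and the inner ratios are at least $1/8$. The left-hand side of the lemma then counts each $A$ at least once.

To estimate $N(a)$, write $u=u_0u_1$, where $u_0$ is block diagonal and $u_1$ has identity diagonal blocks. Letting the free entries of both run over $[0,1)$ gives a fundamental domain for $U/U(\Z)$. Fix the diagonal blocks $B_1,\dots,B_r$ of $B$, and let $B_0$ be the block diagonal matrix that they form. For $s<t$, the $(s,t)$ block of $Z=u_1Bu_1^{-1}$ is
$$Z_{st}=B_{st}+(u_1)_{st}B_t-B_s(u_1)_{st}+\cdots,$$
where the dots involve only blocks closer to the diagonal.

The map $\phi:Y\mapsto YB_t-B_sY$ has integer coefficients. It is invertible over $\R$, because $\chi_s$ and $\chi_t$ are coprime. So it preserves Haar measure on the torus of real matrices modulo integer matrices. For every measurable $h\geq0$, this gives
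$$\sum_{B_{st}}\int_{[0,1)^{d_sd_t}}h(B_{st}+\phi(Y))\,dY=\int_{\R^{d_sd_t}}h.$$
We apply this identity to the blocks in order of decreasing $t-s$. The sum over the $B_{st}$ and the integral over $u_1$ then become the Lebesgue integral over all the blocks $Z_{st}$.

Conjugation by $au_0$ multiplies this Lebesgue measure by $\delta(a)/\delta_0(a)$. So the set of $Z$ with $\|au_0Zu_0^{-1}a^{-1}\|\leq4nH$ has volume
$$\ll H^{\sum_{s<t}d_sd_t}\,\delta_0(a)/\delta(a).$$
On the support of $W$, the matrix $au_0a^{-1}$ and its inverse are bounded. Hence this set is empty unless $\|aB_0a^{-1}\|\leq CH$. It follows that
$$N(a)\delta(a)\ll H^{\sum_{s<t}d_sd_t}\,\delta_0(a)D(a).$$
We integrate in the coordinates $\prod a_i$ and $y_1,\dots,y_{n-1}$. The first contributes $O(1)$, and each of the $r-1$ ratios which are not inner contributes $O(\log H)$.
\end{proof}

For the blocks of size $2$ we need an elementary count. For $q\neq0$, put $\sigma(q)=\sum_{g\mid q}1/g$, the sum being over positive divisors.

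\begin{LM}\label{det}
Let $q\neq0$ and $y,Y\geq1$. The number of integer solutions of $xw-pz=q$ with $|x|,|w|\leq Y$, $|p|\leq Yy$ and $0<|z|\leq Y/y$ is $O(Y^2\sigma(q))$.
\end{LM}

\begin{proof}
Write $(x,z)=g(x',z')$ with $x'$ and $z'$ coprime, so that $g$ divides $q$. Put $\nu=\max(|x'|,y|z'|)\leq Y/g$. The pairs $(p,w)$ lie in a progression with step $(x',z')$, so at most $1+2Yy/\nu\leq3Yy/\nu$ of them are in range. There are $O(S^2/y)$ pairs $(x',z')$ with $z'\neq0$ and $\nu\leq S$. Summing dyadically over $\nu$ gives $O(Y^2/g)$ solutions for each $g$.
\end{proof}

\begin{prop}\label{upper}
For $n\geq3$, the number of $A\in\cM_n(H)$ with $\chi_A$ of type I or II is $O(H^{n^2-3n+5}(\log H)^{\min(2,n-2)})$.
\end{prop}

\begin{proof}
We first bound the contributions of three kinds of blocks to $\delta_0(a)D(a)$.
\begin{itemize}
\item An unrestricted block of size $d$ contributes
$$\ll H^{T(d)}\prod_{i<j}\Big(1+\frac{Ha_i}{a_j}\Big)\ll H^{d^2}\prod_i\Big(\frac1H+\frac1{y_i}\Big),$$
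where the products run over the pairs and over the inner ratios of the block.
\item A block of size $2$ with irreducible characteristic polynomial has a nonzero lower left entry. If its determinant $q$ is given, it contributes $O(H^2\sigma(q)/y)$ by Lemma \ref{det}, where $y$ is its inner ratio. When $1/8\leq y<1$, we apply the lemma with $1$ in place of $y$.
\item A block of size $2$ with irreducible characteristic polynomial and trace zero has $O(H\cdot Hy\cdot H/y)$ values. It contributes $O(H^3/y)$.
\end{itemize}
The functions $1/y$ and $1/H+1/y$ have bounded integrals against $dy/y$ on $[1/8,H^C]$.

For type I we use Proposition \ref{blocks} with blocks of sizes $1$, $2$ and $n-3$, omitting the last one when $n=3$. We have $\sigma(m^2)\leq|m|/\varphi(|m|)$, where $\varphi$ is Euler's function, and this has bounded mean. So the first two blocks together contribute
$$\sum_{0<|m|\leq CH}H^2\sigma(m^2)\ll H^3.$$
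The total is
$$\ll H^{2+3(n-3)}\cdot(\log H)^{\min(2,n-2)}\cdot H^3\cdot H^{(n-3)^2},$$
as required.

For type II we have $n=4$, and we use two blocks of size $2$. The first has trace zero, and it determines the determinant $q$ of the second up to sign. Since $\sigma(q)\ll\log H$, the total is $\ll H^4\log H\cdot H^3\cdot H^2\log H=H^9(\log H)^2$.
\end{proof}

\subsection{The lower bound}

We now construct many matrices which behave like Example \ref{motivation}.

\begin{df}
A matrix is \emph{conical} if it has eigenvalues $m$ and $me^{\pm i\theta}$, where $m>0$ and $\theta/\pi$ is irrational.
\end{df}

\begin{LM}\label{cone}
A conical integer matrix $A$ violates $(\cG)$. Moreover, there is an integer row vector $f$ such that the $ANT$ set of $P(A,f,0,0)$ is not semi-linear.
\end{LM}

\begin{proof}
The first claim is clear. Let $v\in\R^n$ and $v'\in\C^n$ be eigenvectors for $m$ and $me^{i\theta}$. Choose an integer $f$ which vanishes on neither, and rescale them so that $fv=fv'=1$. For $x=\xi v+\mathrm{Re}(\eta v')$, with $(\xi,\eta)\in\R\times\C$, we have
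$$fA^kx=m^k\big(\xi+\mathrm{Re}(\eta e^{ik\theta})\big).$$
Every tail of the sequence $e^{ik\theta}$ is dense in the circle. So $x$ is $ANT$ if $\xi>|\eta|$, and is not $ANT$ if $\xi<|\eta|$. The intersection of the $ANT$ set with this three-dimensional subspace thus has boundary $\xi=|\eta|$. But the boundary of a semi-linear subset of $\R^3$ lies in finitely many planes.
\end{proof}

\begin{prop}\label{lower}
For $n\geq3$ and large $H$, the set $\cM_n(H)$ contains
$$\gg H^{n^2-3n+5}(\log H)^{\min(2,n-2)}$$
conical matrices.
\end{prop}

\begin{proof}
Let $\varepsilon>0$ be a small constant. Lattices of matrices carry the Frobenius norm.

\emph{Dimension $2$.} Put $M=\lfloor\varepsilon H/25\rfloor$. Choose coprime integers $x,p\in(M,2M]$ and an integer $m\in(4M,5M]$. Let $w\in[0,p)$ be the solution of $xw\equiv m^2\pmod p$, and put $z=(xw-m^2)/p$. We obtain $\gg H^3$ distinct matrices
$$S=\begin{pmatrix}x&p\\z&w\end{pmatrix}\in\cM_2(\varepsilon H),\qquad\det S=m^2,\qquad0<\tr S<m.$$
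The eigenvalues of $S$ are $me^{\pm i\theta}$, where $2\cos\theta$ is a rational number in $(0,1)$. This is not an algebraic integer, so $\theta/\pi$ is irrational.

\emph{Dimension $3$.} Let $\Lambda\subset\Z^3$ be round and primitive, of rank $2$ and covolume $\Delta\leq H^{1/3}$. Transport $S$ to $\Lambda$ by a fixed isomorphism of condition number at most $C_0$. Let $A_0$ be the real matrix which acts in this way on $\Lambda$, and by $m$ on $\Lambda^\perp$. For small $\varepsilon$ we have $\|A_0\|\leq H/2$.

Consider the integer matrices $A$ which agree with $A_0$ on $\Lambda$ and act by $m$ on $\Z^3/\Lambda$. They exist because $\Lambda$ is primitive. The differences $A-A_0$ form a translate of the lattice $\mathrm{Hom}(\Z^3/\Lambda,\Lambda)$ inside its real span. This lattice is a copy of $\Lambda$ dilated by $\Delta$. It has covolume $\Delta^3$ and minima $O(\Delta^{3/2})$. By Fact \ref{box}, there are $\gg H^2/\Delta^3$ such $A$ in $\cM_3(H)$.

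Each of them is conical. It determines $\Lambda$, through the kernel of the quadratic factor of $\chi_A$, and hence it determines $S$. Summing over $S$ and $\Lambda$ with Theorem \ref{schmidt} gives $\gg H^5\log H$ conical matrices.

\emph{Dimension $n\geq4$.} Let $\Lambda\subset\Z^n$ be round and primitive, of rank $3$ and covolume $\Delta\leq H^{1/3}$. Transport to $\Lambda$ one of the $\gg H^5\log H$ conical matrices in $\cM_3(\varepsilon H)$, and extend it by zero on $\Lambda^\perp$. Again we get a real matrix $A_0$ with $\|A_0\|\leq H/2$.

As $A$ runs over the integer matrices which agree with $A_0$ on $\Lambda$, the differences $A-A_0$ form a translate of the lattice of matrices with rows in $\Lambda^\perp\cap\Z^n$, inside its real span. This lattice has rank $n(n-3)$, covolume $\Delta^n$ and minima $O(\Delta)$. Fact \ref{box} gives a box of $\gg H^{n(n-3)}/\Delta^n$ conical matrices in $\cM_n(H)$.

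The discriminant of $\chi_A$ is a polynomial of bounded degree in the coordinates of the box. It is not identically zero, since the three eigenvalues on $\Lambda$ are distinct and the map induced on $\Z^n/\Lambda$ is arbitrary. All sides of the box are $\gg H^{1/2}$, so the discriminant vanishes on a proportion $O(H^{-1/2})$ of it. We discard these matrices. Each remaining matrix has at most $2^n$ stable subspaces, and so arises from at most $2^n$ lattices $\Lambda$. Summing over $\Lambda$ with Theorem \ref{schmidt} gives $\gg H^{5+n(n-3)}(\log H)^2$ conical matrices.
\end{proof}

\subsection{The number of exceptions}

We can now answer the question of the introduction.

\begin{thm}\label{main}
Fix $n\geq3$. For all sufficiently large $H$,
$$E_\cG(n,H)\asymp E_\cA(n,H)\asymp E_\cL(n,H)\asymp H^{n^2-3n+5}(\log H)^{\min(2,n-2)}.$$
If $n\neq4$, then all but $O(H^{n^2-3n+4}(\log H)^{4^n})$ of the matrices in $\cM_n(H)$ which violate $(\cA)$ have a characteristic polynomial of type I.
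\end{thm}

\begin{proof}
We have $n(n-1)/2+T(n-3)=n^2-3n+3$. By Proposition \ref{types} and Corollary \ref{uniform}, the exceptional polynomials which are not of type I or II account for $O(H^{n^2-3n+4}(\log H)^{4^n})$ matrices. This proves the last assertion. Together with Proposition \ref{upper}, it also proves the upper bound for $E_\cA$, and hence for $E_\cG$ and $E_\cL$. The three lower bounds follow from Lemma \ref{cone} and Proposition \ref{lower}.
\end{proof}

Thus no weaker assumption on $A$ can guarantee semi-linear $ANT$ sets while excluding a smaller order of magnitude of integer matrices. We can also compare $(\cA)$ with the assumption of \cite{OPW}.

\begin{cor}\label{compare}
Fix $n$ and let $H$ be large.
\begin{itemize}
\item If $n\geq2$, the number of matrices in $\cM_n(H)$ which are not diagonalizable over $\C$ is $\gg H^{n^2-2n+2}$ and $\ll H^{n^2-2n+2}(\log H)^{4^n}$.
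\item If $n\geq4$, the number of those which also violate $(\cA)$ is $\gg H^{n^2-4n+8}$ and $\ll H^{n^2-4n+8}(\log H)^{4^n}$.
\end{itemize}
\end{cor}

\begin{proof}
The characteristic polynomial of a non-diagonalizable matrix has the form $g^2h$, with $k=\deg g\geq1$. There are $O(H^{T(k)+T(n-2k)})$ such polynomials. This is $O(H^{1+T(n-2)})$, since $T(k)\leq1+T(2k-2)$.

If the polynomial is also exceptional, then so is the product of its distinct irreducible factors. That product has degree at most $n-1$, and determines the polynomial up to $O(1)$ choices. By Proposition \ref{types}, there are $O(H^{T(n-4)+2})$ possibilities. Both upper bounds now follow from Corollary \ref{uniform}.

For the lower bounds, let $S'=\left(\begin{smallmatrix}m&l\\0&m\end{smallmatrix}\right)$ with $l\neq0$. In the first case, put $S'$ in the upper left corner with zeros below it, and choose the other $n-2$ columns freely. This gives $\gg H^{2+n(n-2)}$ matrices. In the second case, use in the same way the corner $\left(\begin{smallmatrix}S'&*\\0&S\end{smallmatrix}\right)$, with $S$ and $m$ as in the proof of Proposition \ref{lower}. There are $\gg H^3\cdot H\cdot H^4$ such corners, and so $\gg H^{8+n(n-4)}$ matrices.
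\end{proof}

\section{Discussion}\label{discussion}

We first place the results among earlier ones, and then credit the ideas used in the proofs.

\subsubsection*{Related work\rm:}
The assumptions studied here, and the semi-linearity theorem, are due to Rebiha, Moura and Matringe \cite{RMM}. Lebesgue measure has been used more recently by Neumann and Tembo \cite{NT}, who show that almost all real loops are robust instances of the termination problem. We know of no earlier count of the integer matrices violating $(\cG)$ or $(\cA)$.

Exact orders of magnitude were known for some simpler spectral conditions. Katznelson \cite{Katznelson} counted singular matrices, and Anderson and O'Dorney \cite{AO} counted matrices with an integer eigenvalue. Ostafe and Shparlinski \cite{OS} gave upper bounds for non-diagonalizable matrices; Corollary \ref{compare} determines the exponent. Dubickas and Sha \cite{DS} counted polynomials with several roots of maximal modulus. They bound all coefficients by the same number, whereas the $i$-th coefficient of our polynomials may have size $H^i$.

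Matrices with a prescribed characteristic polynomial are counted in \cite{EMS} when the polynomial is fixed and irreducible. Luo, Song and Zeng \cite{LSZ} use invariant flags to treat prescribed polynomials which may be reducible. Our application needs uniformity, because the polynomials grow with $H$. The closest work on uniform bounds is that of Habegger, Ostafe and Shparlinski \cite{HOS}, and we know of no earlier proof of the conjecture stated there. By \cite{EMS}, the power of $H$ in Corollary \ref{uniform} cannot be lowered.

\subsubsection*{Sources of the methods\rm:}
Thickening a counting function and unfolding its integral, as in Lemma \ref{unfold}, is a standard technique. See Duke, Rudnick and Sarnak \cite{DRS}, Eskin and McMullen \cite{EM}, and the averaging method of Bhargava \cite{Bhargava}. We use only positivity, and no equidistribution theorem, in the upper bounds. This is what makes them uniform.

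Integer matrices of the Hessenberg shape (B1) were used by Karpenkov \cite{Karpenkov} to study conjugacy classes. Slicing along the entries next to the diagonal, as in Proposition \ref{average}, resembles the method of Shankar, Siad, Swaminathan and Wang \cite{SSSW}. The sum over sublattices which produces the logarithms in Proposition \ref{lower} follows Katznelson \cite{Katznelson}.

\subsubsection*{Scope of the results\rm:}
\begin{itemize}
\item The dimension is fixed throughout. We prove nothing about bounded entries and growing $n$.
\item Theorem \ref{main} gives an order of magnitude, and not an asymptotic formula.
\item The exponent $4^n$ in Theorem \ref{class} has not been optimized.
\item The results measure the reach of semi-linear preconditions. They add no decidability statement to \cite{HOW}.
\end{itemize}

\section{Conclusions}\label{conclusion}

For fixed $n\geq3$, the assumptions of \cite{RMM} exclude a proportion of order $H^{-(3n-5)}(\log H)^{\min(2,n-2)}$ of the integer matrices with entries in $[-H,H]$. Up to a constant factor this loss cannot be avoided, because as many matrices occur in programs whose $ANT$ set is not semi-linear. Requiring diagonalizability instead excludes a proportion $H^{-(2n-2)+o(1)}$, which is larger as soon as $n\geq4$.

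Corollary \ref{uniform} applies to any assumption on the spectrum of a loop. To bound the number of integer matrices that such an assumption leaves out, it is enough to count the characteristic polynomials that it leaves out.

\end{document}
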